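# The Exact Data Scaling Law of Efficient Meta Learning via Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does more pre-training data improve the exponent of the downstream learning curve? We answer this question for computationally efficient learners. Inputs come from a vocabulary of size $d$, the feature extractor is an arbitrary table, and each domain has its own finite list of inputs, chosen by a smoothed adversary. For *every* head class, we determine the limit as $d\to\infty$ of the minimax downstream error of efficient learners given $D=d^\kappa$ source domains. It is the value of a single-task problem in which the features are known only to be $\lfloor2\kappa\rfloor$-wise independent with given marginals. The upper bound is unconditional. The lower bound is unconditional for statistical query learners, and holds for all polynomial-time learners under a planted constraint satisfaction conjecture. For linear heads, the formula shows that the best downstream exponent falls short of the ideal one by $\Theta(\ln d/\ln D)$, whereas exhaustive search has no such gap. For Hölder heads the gap closes as soon as $\kappa>1$. For ReLU network heads the exponent is zero for every $\kappa$.

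## 1 Introduction

Test errors of large models follow power laws in the amount of data (Kaplan et al., 2020), and larger pre-training runs tend to give better few-shot learners. Theory accounts for one version of this benefit: a representation shared between tasks reduces downstream sample complexity (Baxter, 2000; Du et al., 2021; Tripuraneni et al., 2021). In these bounds, more pre-training data shrinks an additive term and leaves the exponent of the downstream sample size $n$ unchanged.

Fukuchi et al. (2026a, 2026b) asked for a theory in which the exponent itself improves. Their complexity minimization algorithm attains the rate $(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}$, where $\beta^*$ is the ideal exponent and $m$ is the pre-training sample size.

However, an upper bound does not show that the exponent really depends on the pre-training size. For $\gamma=1$, the correction is a bounded factor throughout the few-shot regime $n\le m$. The algorithm also searches the whole feature class without regard to cost. It has remained unclear whether such a law is ever forced on the learner, for which heads, and why.

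**Our contribution.** We show that the cost of computation forces such a law.

- We give a finite-dimensional formula for the minimax error of efficient meta learning with $D=d^\kappa$ domains (Theorem 1). It holds for every head class and loses no constant factor. One algorithm attains it for all head classes.
- For linear heads with approximation error $J^{-2\alpha}$ on $J$ features, we deduce that the optimal efficient rate is
$$n^{-\beta^*+\Theta(\ln d/\ln D)},\qquad \beta^*=\frac{2\alpha}{2\alpha+1},$$
for every $\alpha>0$ (Theorem 2). This is a two-sided statement in the regime $D\gg n$. For $\lfloor\kappa\rfloor\in\{1,2,3,5\}$, the exponent is exactly $2\alpha/(2\alpha+1+1/\lfloor\kappa\rfloor)$.
- We show that the law depends on the heads (Theorem 3). Hölder heads reach the ideal exponent at every $\kappa>1$. With one-hidden-layer ReLU heads, no polynomial amount of pre-training gives an efficient learner a polynomial rate.

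Proofs are in the appendices.

## 2 Problem Formulation

**Notation.** Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_N^2=\|v\|^2/N$ for $v\in\mathbb R^N$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

**Meta-representation learning problem.** Fix $N\ge2$, a finite feature space $\mathcal Z$, and a finite set $\mathcal Y\subset[-1,1]$. The feature extractors are *all* maps $\phi:[d]\to\mathcal Z$.

A *domain* is a pair $(x,\mu)\in[d]^N\times\mathcal Y^N$, listing its inputs and its regression values at those inputs. An observation from it is $(I,Y)$, where $I$ is uniform on $[N]$ and $Y\in\{\pm1\}$ has conditional mean $\mu_I$. An *environment* $\pi$ is a distribution over domains.

The learner receives $D$ independent domains from $\pi$. For each it sees $x$ and $m$ observations, where $\ln^2d\le m\le d^{O(1)}$.

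**Downstream regression problem.** A new domain is drawn from $\pi$. The learner sees $x$ and $n$ observations and returns $\hat\mu\in[-1,1]^N$. Its error is
$$\bar E=\mathbb E\|\hat\mu-\mu\|_N^2,$$
where the expectation includes pre-training.

We compare this error with $\mathbb E_\pi b(\phi(x),\mu)$. Here $\phi(x)=(\phi(x_i))_{i\le N}$, and the *benchmark* $b:\mathcal Z^N\times\mathcal Y^N\to\mathbb R$ is arbitrary. The main example is a multiple of the approximation error of a head class $\mathcal F_J$:
$$A_J(z,\mu)=\inf_{f\in\mathcal F_J}\frac1N\sum_{i=1}^N(f(z_i)-\mu_i)^2 .$$

**Learners.** We let $d\to\infty$ with $n,N,\mathcal Z,\mathcal Y$ fixed, and consider three classes of learners at scale $\kappa$.

- $\mathrm{all}$: the learner has $D=\lceil d^\kappa\rceil$ domains and unlimited computation.
- $\mathrm{poly}$: it has the same data, and both stages run in randomized time polynomial in $d$.
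- $\mathrm{sq}$: pre-training makes polynomially many statistical queries (Kearns, 1998). A query is a function $\psi(x,\mu)\in[-1,1]$, and the answer is any number within $d^{-\kappa}$ of $\mathbb E_\pi\psi$. Computation is unlimited.

We call the last two classes *efficient*.

## 3 The Limited-Independence Relaxation

A *rule* $\hat\mu$ maps the $n$ downstream observations to $[-1,1]^N$. Write $r(\hat\mu,\mu)=\mathbb E_\mu\|\hat\mu-\mu\|_N^2$ for its risk. A learner who knows the features $z=\phi(x)$ has minimax excess error
$$V_\infty=\max_{z\in\mathcal Z^N}\ \min_{\hat\mu}\ \max_{\mu\in\mathcal Y^N}\big[r(\hat\mu,\mu)-b(z,\mu)\big].$$

Now suppose that the learner knows only a distribution $\rho_i$ on $\mathcal Z$ for each input. Let $\mathcal C_t(\rho)$ be the set of laws of $Z=(Z_1,\dots,Z_N)$ under which $Z_i\sim\rho_i$ and any $t$ or fewer coordinates are independent. Define
$$b_t(\rho,\mu)=\min_{\nu\in\mathcal C_t(\rho)}\mathbb E_{Z\sim\nu}\,b(Z,\mu),\qquad 
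V_t=\sup_\rho\ \min_{\hat\mu}\ \max_{\mu\in\mathcal Y^N}\big[r(\hat\mu,\mu)-b_t(\rho,\mu)\big].\tag{1}$$

The coupling may depend on $\mu$. Thus the features can jointly make $\mu$ easy to represent, although no $t$ of them carry any information about it.

The quantity $b_t$ is the value of a linear program, and (1) does not involve $d$. Clearly $V_2\ge V_3\ge\dots\ge V_\infty$. For $t\ge N$ we have $V_t=V_\infty$, as one sees by averaging the optimal known-feature rules over $Z\sim\bigotimes_i\rho_i$.

## 4 Provable Scaling Laws via Limited Independence

**Technical assumptions.** The first assumption limits how strongly the inputs of a domain can be selected.

**Assumption 1 (Smooth inputs).** For some $\Lambda\ge1$, every $x\in[d]^N$ has probability at most $\Lambda d^{-N}$ under $\pi$.

For example, each domain may sample its inputs from its own distribution with probabilities $O(1/d)$. The inputs may also depend on one another, on $\mu$, and on the hidden features. We assume neither task diversity nor well-conditioned features.

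The second assumption is used only for lower bounds against $\mathrm{poly}$. Let $Q$ be a law on $\mathbb Z_q^k$ and let $\sigma\in\mathbb Z_q^L$. A *constraint* is a pair $(u,s)$, where $u$ is a uniformly random tuple of $k$ distinct elements of $[L]$. It is *planted* if $(\sigma_{u_i}+s_i)_{i\le k}\sim Q$ independently of $u$, and *null* if $s$ is independent of $u$ and uniform.

**Assumption 2 (Noisy planted constraints are hard).** Fix $q,k,t\ge2$, $\delta\in(0,1)$ and $\kappa<(t+1)/2$. Let $Q=(1-\delta)Q_0+\delta\,\mathrm{Unif}$, where $Q_0$ is $t$-wise uniform. No polynomial-time algorithm distinguishes $L^\kappa$ independent planted constraints from null ones with probability $2/3$, for every $\sigma$ and all large $L$.

For $q=2$ this follows from Conjecture 1.5 of Feldman et al. (2015a). We assume it for every fixed alphabet. The corresponding sum-of-squares lower bounds for refutation are known for every alphabet (Kothari et al., 2017).

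**Main result.** For a class $\mathsf X$ of learners, define
$$\mathcal R^{\mathsf X}_\kappa=\sup_{\Lambda}\ \inf_{\text{learner in }\mathsf X}\ \limsup_{d\to\infty}\ \sup_{\pi,\phi}\big[\bar E-\mathbb E_\pi b(\phi(x),\mu)\big],$$
where $\pi$ satisfies Assumption 1. For $\mathrm{sq}$, the last supremum also covers the query answers.

**Theorem 1 (Main theorem).** *Let $\kappa>1$ with $2\kappa\notin\mathbb N$, and let $t=\lfloor2\kappa\rfloor$. For every $n,N,\mathcal Z,\mathcal Y$ and every benchmark $b$,*
$$\mathcal R^{\rm all}_\kappa=V_\infty,\qquad \mathcal R^{\rm sq}_\kappa=V_t,\qquad \mathcal R^{\rm poly}_\kappa\le V_t .$$
*Under Assumption 2, $\mathcal R^{\rm poly}_\kappa=V_t$.*

Each further factor of $\sqrt d$ in the number of domains therefore buys a polynomial-time learner exactly one more level of independence.

**Downstream rate.** To obtain exponents, let the features be sequences in $\mathcal Z_0^{\mathbb N}$ for a finite set $\mathcal Z_0\subset\mathbb R$. Each class $\mathcal F_J$ will read finitely many coordinates. We use an averaged, one-sided form of the approximation condition of Fukuchi et al. (2026b).

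**Assumption 3 (Polynomial approximation).** There is a $\phi$ with $\mathbb E_\pi A_J(\phi(x),\mu)\le J^{-2\alpha}$ for all $J\ge1$.

The optimal learning curve is
$$\mathcal E^{\mathsf X}_\kappa(n)=\sup_{N,\mathcal Y,\mathcal Z_0,\Lambda}\ \inf_{\text{learner in }\mathsf X}\ \limsup_{d\to\infty}\ \sup_\pi\bar E,$$
where $\pi$ satisfies Assumptions 1 and 3. Statements about $\mathcal E^{\rm eff}_\kappa$ apply to both efficient classes, with Assumption 2 needed only for lower bounds on $\mathrm{poly}$. Set
$$\beta(\gamma)=\frac{2\alpha}{2\alpha+1+\gamma},\qquad \beta^*=\beta(0),\qquad 
\gamma_\ell=\begin{cases}1/\ell,&\ell\in\{1,2,3,5\},\\ 1/(2\ell-1),&\text{otherwise.}\end{cases}$$

**Theorem 2 (Data scaling law for linear heads).** *Let $\mathcal F_J$ be the linear functions of the first $J$ features. Let $\alpha>0$, let $\kappa>1$ be a non-integer, and let $\ell=\lfloor\kappa\rfloor$. For $n\ge2$, we have $\mathcal E^{\rm all}_\kappa(n)\asymp n^{-\beta^*}$ and*
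$$n^{-\beta(\gamma_\ell)}(\ln n)^{-2\alpha}\ \lesssim\ \mathcal E^{\rm eff}_\kappa(n)\ \lesssim\ n^{-\beta(1/\ell)} .$$

Both exponents differ from $\beta^*$ by $\Theta(1/\kappa)=\Theta(\ln d/\ln D)$. They coincide when $\ell\in\{1,2,3,5\}$. Erdős's girth conjecture would allow $\gamma_\ell=1/\ell$ for every $\ell$.

In the upper bound, a head with $J$ coefficients costs as much as one with $J^{1+1/\ell}$ coefficients on known features. In the lower bound, each regression value is a small difference of two large numbers encoded in the features.

**Theorem 3 (Two other regimes).** *Let $\kappa>1$ and $n\ge2$.*

*(a) Replace Assumption 3 by the following condition: for some $\phi:[d]\to[0,1]^p$, almost surely $|\mu_i-\mu_{i'}|\le\|\phi(x_i)-\phi(x_{i'})\|_\infty^s$ for all $i,i'$, where $s\in(0,1]$. Then $\mathcal E^{\rm eff}_\kappa(n)\lesssim n^{-2s/(2s+p)}$, the usual rate for known features.*

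*(b) Let $\mathcal F_J$ be the one-hidden-layer ReLU networks with $\lfloor\sqrt J\rfloor$ units on the first $\lfloor\sqrt J\rfloor$ features. Then*
$$\mathcal E^{\rm all}_\kappa(n)\lesssim(n/\ln^2n)^{-\beta^*},\qquad\text{but}\qquad\mathcal E^{\rm eff}_\kappa(n)\gtrsim(\ln n)^{-4\alpha}.$$

We now describe the algorithm that attains $V_t$. Replacing $t$ by $\min(t,N)$, assume $2\le t\le N$. Given $\Lambda$ and an accuracy $\delta\in(0,1)$, put
$$\theta=e^{-\Lambda}\delta^2/4,\qquad \eta=\theta/(2\Lambda^2).$$
The algorithm maintains a partition $c:[d]\to[k]$, initially trivial. It does not use $b$ or $\mathcal Z$, which affect only how small $\delta$ must be.

### 4.1 Base-learner

Each source domain recovers $\mu$ by rounding its empirical means to $\mathcal Y$. A *test* is a triple $(S,i,h)$ with $S\subseteq[N]$, $|S|=t$, $i\in S$, and $h:[k]^N\times\mathcal Y^N\to\{\pm1\}$. For each test, the base-learner reports $x_S$ and the sign $h(c(x),\mu)$.

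### 4.2 Meta-learner

Take a fresh batch of $\mathrm{Poisson}(d^{t/2})$ domains. For a given test, group the domains by $y=x_{S\setminus i}$. If group $y$ has exactly two members, with $i$-th inputs $u,u'$ and signs $h,h'$, put
$$X_y=hh'(e_ue_{u'}^\top+e_{u'}e_u^\top).$$
Otherwise put $X_y=0$. Let $\hat\Gamma$ be the average of $\sum_yX_y$ over $\lceil\ln^2d\rceil$ independent batches.

Take the $\lceil\Lambda^2/\theta\rceil$ leading eigenvectors $v$ of $\hat\Gamma$, scaled so that $\|v\|^2=d$. Form $\tilde v$ by zeroing the entries larger than $4/\eta$ in absolute value and rounding the others toward zero to multiples of $\eta/4$. Refine $c$ by the level sets of all these vectors, for all tests. Repeat for $\lceil4/\eta^2\rceil+1$ rounds.

The number of cells is bounded independently of $d$. Hence the algorithm runs in polynomial time and, with probability $1-o(1)$, uses $O(d^{t/2}\ln^2d)$ domains.

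### 4.3 Downstream Algorithm

The final partition $c$ is the learned feature extractor. Estimate the joint law of $(c(x),\mu)$ from $d$ further source domains. On a new domain, return the posterior mean of $\mu$ under this estimated law, given $c(x)$ and the $n$ observations. If these data have estimated probability zero, return $0$.

## 5 Related Work

**Learning theory of meta-learning.** The closest work in aim is Fukuchi et al. (2026b), whose upper bound has the logarithmic form that Theorem 2 shows to be necessary here. The models differ: they vary the sample size per domain and control the worst domain, while we vary the number of domains and average over them. Aliakbarpour et al. (2024) and Alon et al. (2024) study distribution-free task and sample complexity without computational limits. Tripuraneni et al. (2021) learn linear representations efficiently under design and diversity conditions. Bairaktari et al. (2023) give algorithms and hardness results for multitask learning with shared features.

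**Trading data for computation.** Daniely et al. (2013) and Barak and Moitra (2016) derive such trade-offs from random constraint satisfaction. Hazan and Ma (2016) give a hierarchy of convex relaxations for dictionary learning in which more data yields shorter codes. To our knowledge, no earlier result characterizes efficient meta learning for general heads, or gives a two-sided law for how its exponent improves with the pre-training size.

**Sources of the techniques.** The link between $t$-wise independence and $d^{t/2}$ samples comes from random constraint satisfaction (Allen et al., 2015; Feldman et al., 2015a; Kothari et al., 2017; Chan et al., 2026). Our statistical query bound follows the idea of Feldman et al. (2015a), and the matrix $\hat\Gamma$ uses the unbalanced flattening of Feldman et al. (2015b). The refinement is an energy-increment argument, as in regularity lemmas (Frieze and Kannan, 1999). Lemma 8 uses the leverage-reducing weights of Cohen et al. (2015). In spirit, Theorem 1 resembles the quadratic hull theorem of Donoho et al. (1990) and the conditional optimality theorem of Raghavendra (2008).

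## 6 Conclusion

Efficient meta learning with $d^\kappa$ domains is equivalent to single-task learning with $\lfloor2\kappa\rfloor$-wise independent features. For linear heads, this makes the downstream exponent improve logarithmically with the pre-training size, long after there is enough data for exhaustive search.

**Limitations.** The theorems take $d\to\infty$ first, and the constants in the algorithm are of tower type. The algorithm establishes what is possible and is not a practical method. The upper bound uses smooth inputs, finite precision, and access to the unlabeled inputs of each domain. The polynomial-time lower bound is conditional. For $\ell=4$ and $\ell\ge6$, Theorem 2 determines the exponent gap only within a factor of two.

## References

- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., & Ullman, J. (2024). Metalearning with very few samples per task. *COLT*.
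- Allen, S., O'Donnell, R., & Witmer, D. (2015). How to refute a random CSP. *FOCS*.
- Alon, Y., Hanneke, S., Moran, S., & Shalit, U. (2024). On the ERM principle in meta-learning. arXiv:2411.17898.
- Bairaktari, K., Blanc, G., Tan, L.-Y., Ullman, J., & Zakynthinou, L. (2023). Multitask learning via shared features: Algorithms and hardness. *COLT*.
- Barak, B., & Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Bartlett, P., Harvey, N., Liaw, C., & Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Baxter, J. (2000). A model of inductive bias learning. *JAIR*.
- Benson, C. (1966). Minimal regular graphs of girths eight and twelve. *Canadian Journal of Mathematics*.
- Chan, S. O., d'Orsi, T., & Xu, J. (2026). Strongly refuting random CSP without literals. arXiv:2604.27336.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
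- Daniely, A., Linial, N., & Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.
- Donoho, D., Liu, R., & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*.
- Du, S., Hu, W., Kakade, S., Lee, J., & Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Feldman, V., Perkins, W., & Vempala, S. (2015a). On the complexity of random satisfiability problems with planted solutions. *STOC*. Full version: arXiv:1311.4821.
- Feldman, V., Perkins, W., & Vempala, S. (2015b). Subsampled power iteration: A unified algorithm for block models and planted CSP's. *NeurIPS*.
- Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*.
- Fukuchi, K., Hataya, R., & Matsui, K. (2026a). Provable target sample complexity improvements as pre-trained models scale. arXiv:2602.04233.
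- Fukuchi, K., Hataya, R., & Matsui, K. (2026b). Provable data scaling law for meta learning via complexity minimization. arXiv:2606.02008.
- Füredi, Z., & Simonovits, M. (2013). The history of degenerate (bipartite) extremal graph problems. *Erdős Centennial*.
- Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hazan, E., & Ma, T. (2016). A non-generative framework and convex relaxations for unsupervised learning. *NeurIPS*.
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*.
- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Kothari, P., Mori, R., O'Donnell, R., & Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.
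- Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? *STOC*.
- Tripuraneni, N., Jin, C., & Jordan, M. (2021). Provable meta-learning of linear representations. *ICML*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

## A Analyses

**Additional notation.** For a prior $P$ on $\mathcal Y^N$, let $\mathrm{Bayes}(P)=\min_{\hat\mu}\mathbb E_{\mu\sim P}\,r(\hat\mu,\mu)$. From the downstream observations $(I_j,Y_j)$, form
$$\bar y=\frac Nn\sum_{j=1}^nY_je_{I_j},\qquad\text{so that}\qquad\mathbb E\bar y=\mu,\quad\operatorname{Cov}(\bar y)\preceq\frac NnI.\tag{2}$$

**Standard tools.** Let $X_j$ be independent centered symmetric $K\times K$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le v$, and let $X=\sum_jX_j$. Then (Tropp, 2012)
$$\Pr(\|X\|>a)\le2K\exp\Big(\frac{-a^2/2}{v+Ra/3}\Big),\qquad \mathbb E\operatorname{tr}e^{sX}\le Ke^{s^2v}\quad(|s|\le1/R).\tag{3}$$

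Hoffman (1952) showed that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, where the constant depends only on the constraint matrix. The polyhedron $\mathcal C_t(\rho)$ is nonempty, and $\rho$ enters only its right-hand side. So for $t\le N$ there is a constant $H$ such that, for every $\rho$, every $\mu$ and every law $\nu$ on $\mathcal Z^N$,
$$b_t(\rho,\mu)\le\mathbb E_\nu b(Z,\mu)+H\sum_{|S|=t}\sum_{z_S}\Big|\nu(Z_S=z_S)-\prod_{i\in S}\rho_i(z_i)\Big|.\tag{4}$$
In particular, $b_t$ is continuous in $\rho$.

### A.1 Meta-Learning Analysis

Theorem 1 rests on two results, proved in Appendix B.

**Theorem 4 (Performance guarantee).** *Let $t\ge2$ and $\kappa>t/2$. For every $\Lambda$ and $\varepsilon>0$, each efficient class contains a learner such that, uniformly over $\phi$ and over $\pi$ satisfying Assumption 1,*
$$\bar E\le\mathbb E_\pi b(\phi(x),\mu)+V_t+\varepsilon+o(1).$$

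**Theorem 5 (Hardness guarantee).** *Let $t\ge2$, $\kappa<(t+1)/2$ and $\delta\in(0,1)$. Fix marginals $\rho$ and a prior $P$, both with rational probabilities, and couplings $\nu_\mu\in\mathcal C_t(\rho)$. There is a $\Lambda$ such that every efficient learner has*
$$\limsup_{d\to\infty}\ \sup_{\pi,\phi}\bar E\ge\mathrm{Bayes}(P).$$
*The supremum is over pairs that satisfy Assumption 1 and under which*
$$\mu\sim P,\qquad \phi(x)\mid\mu\ \sim\ (1-\delta)\nu_\mu+\delta\textstyle\bigotimes_i\rho_i .$$
*For $\mathrm{poly}$ this requires Assumption 2. If all $\rho_i$ are point masses, it holds for every learner.*

*Proof of Theorem 1.* Theorem 4 gives the upper bounds for the efficient classes. By the minimax theorem,
$$V_t=\sup_{\rho,P}\big[\mathrm{Bayes}(P)-\mathbb E_Pb_t(\rho,\mu)\big],$$
and by continuity we may restrict to rational $\rho$ and $P$. Apply Theorem 5 with couplings $\nu_\mu$ that attain $b_t(\rho,\mu)$. In the resulting environments, $\mathbb E_\pi b\le\mathbb E_Pb_t+2\delta\max|b|$. Letting $\delta\to0$ gives the lower bound $V_t$. Point masses give $\mathcal R^{\rm all}_\kappa\ge V_\infty$ in the same way.

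Finally, let $\hat\mu_z$ be an optimal rule for known features $z$. An unrestricted learner recovers the source vectors $\mu$ (see Appendix B.1) and chooses the table $\phi'$ that minimizes the empirical mean of $r(\hat\mu_{\phi'(x)},\mu)$. There are $|\mathcal Z|^d$ tables. By Hoeffding's inequality, the expected uniform deviation is $O(\sqrt{d/D})=o(1)$. Hence $\mathcal R_\kappa^{\rm all}\le V_\infty$. This last argument applies to every $\kappa>1$. ∎

### A.2 Linear Heads

We need three lemmas. The last two are proved in Appendix B.

**Lemma 6.** *If $P$ is uniform on $\{0,\epsilon\}^N$, where $\epsilon\le1$ and $n\epsilon^2\le N$, then $\mathrm{Bayes}(P)\ge\epsilon^2/14$.*

*Proof.* Fix all coordinates but one. The Kullback–Leibler divergence of the sample law at value $\epsilon$ from that at value $0$ is at most $n\epsilon^2/N\le1$. Their total variation distance is therefore at most $1/\sqrt2$. So the mean squared error in that coordinate is at least $(\epsilon^2/4)(1-1/\sqrt2)\ge\epsilon^2/14$. ∎

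**Lemma 7.** *Suppose a graph has $k$ vertices, $N$ edges and no cycle of length at most $t$. For every $B\ge1$ there are rational marginals $\rho_1,\dots,\rho_N$ on $\{0,\pm1\}^{kB}$ with the following property. For every $\mu\in\{0,\epsilon\}^N$ there is a $\nu_\mu\in\mathcal C_t(\rho)$ under which some linear head represents $\mu$ exactly with probability at least $1-N2^{-B}$.*

For finitely supported marginals on $\mathbb R^K$, view $Z$ as an $N\times K$ matrix and define
$$F_\rho(\Delta)=\min_{\nu\in\mathcal C_{2\ell}(\rho)}\mathbb E_\nu\min_{a\in\mathbb R^K}\|Za-\Delta\|^2 .$$

**Lemma 8.** *There is an orthogonal projection $\Pi$ on $\mathbb R^N$ of rank at most $C_\ell K^{1+1/\ell}$, depending only on $\rho$ and $\ell$, such that*
$$\|\Delta\|^2\le8\|\Pi\Delta\|^2+24F_\rho(\Delta)\qquad\text{for all }\Delta\in\mathbb R^N.$$

*Proof of Theorem 2.*

**Upper bound.** Fix marginals $\rho$ for the first $J$ features. Concatenating independent draws from the optimal couplings for $\mu$ and $\mu'$ shows that
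$$F_{\rho\otimes\rho}(\mu-\mu')\le2F_\rho(\mu)+2F_\rho(\mu'),$$
where $\rho\otimes\rho=(\rho_i\otimes\rho_i)_i$. Let $\Pi$ be the projection of Lemma 8 for $\rho\otimes\rho$, with $K=2J$. Let $\hat\mu$ minimize
$$G(\mu')=\|\Pi(\bar y-\mu')\|^2+3F_\rho(\mu')$$
over $\mu'\in\mathcal Y^N$. Then
$$\|\hat\mu-\mu\|^2\le8\|\Pi(\hat\mu-\mu)\|^2+48F_\rho(\hat\mu)+48F_\rho(\mu)\le16G(\hat\mu)+16G(\mu)\le32G(\mu).$$
By (2), $r(\hat\mu,\mu)\le32\operatorname{rank}(\Pi)/n+96F_\rho(\mu)/N$. So the benchmark $b=96A_J$ has $V_{2\ell}\le C'_\ell J^{1+1/\ell}/n$. Theorem 4 gives
$$\mathcal E^{\rm eff}_\kappa(n)\le96J^{-2\alpha}+C'_\ell J^{1+1/\ell}/n .$$
Take $J=\lceil n^{1/(2\alpha+1+1/\ell)}\rceil$.

**Lower bound.** For all large $k$, there is a graph on $k$ vertices with girth at least $2\ell+2$ and $N\ge c_\ell k^{1+\gamma_\ell}$ edges. For $\ell=1,2,3,5$, use complete bipartite graphs and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons (Benson, 1966). In general, delete the cycles of length at most $2\ell$ from a random graph and pass to a bipartite subgraph (see Füredi and Simonovits, 2013).

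Let $k=\lceil Cn^{1/(2\alpha+1+\gamma_\ell)}\rceil$ and $B=\lceil C'\ln k\rceil$, and put
$$\epsilon=(kB)^{-\alpha},\qquad\delta=\tfrac12(kB+N)^{-2\alpha}.$$
For large constants $C,C'$ we have $n\epsilon^2\le N$ and, since $N\le k^2$, also $N2^{-B}\le\delta$.

Take the features of Lemma 7. Append to $Z_i$ the deterministic vector $e_i\in\mathbb R^N$, and then zeros. Apply Theorem 5 with $t=2\ell+1$ and $P$ uniform on $\{0,\epsilon\}^N$. The resulting environments satisfy Assumption 3:

- For $J\le kB$, the zero head gives $A_J\le\epsilon^2\le J^{-2\alpha}$.
- For $kB<J<kB+N$, we have $\mathbb EA_J\le N2^{-B}+\delta\le J^{-2\alpha}$.
- For $J\ge kB+N$, we have $A_J=0$.

Lemma 6 now gives $\mathcal E_\kappa^{\rm eff}(n)\ge\epsilon^2/14\gtrsim n^{-\beta(\gamma_\ell)}(\ln n)^{-2\alpha}$.

**Unrestricted learners.** Projecting $\bar y$ onto the span of $J$ known features and clipping shows that $V_\infty\le J/n$ for $b=A_J$. This gives the rate $n^{-\beta^*}$. For the converse, use Theorem 5 and Lemma 6 with deterministic features $Z_i=e_i$, $N=\lceil n^{1/(2\alpha+1)}\rceil$ and $\epsilon=N^{-\alpha}$. ∎

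### A.3 Hölder Heads and Network Heads

*Proof of Theorem 3(a).* Replace each feature by the cube of side $1/k$ that contains it, so that $|\mathcal Z|=K=k^p$. Call a pair $i,i'$ *bad* if $|\mu_i-\mu_{i'}|>k^{-s}$. Let $b(z,\mu)=N^2n$ if some bad pair has $z_i=z_{i'}$, and let $b(z,\mu)=0$ otherwise. Then $\mathbb E_\pi b=0$.

Given $\rho$, put $N_j=\sum_i\rho_i(j)$ and
$$W_{ii'}=\sum_{j:N_j>0}\rho_i(j)\rho_{i'}(j)/N_j .$$
The matrix $W$ is positive semidefinite and stochastic, and its trace is at most $K$. By (2), the estimate $W\bar y$ has normalized variance at most $K/n$.

For a bad pair, pairwise independence gives $\sum_j\rho_i(j)\rho_{i'}(j)\le b_2/(N^2n)$, where $b_2=b_2(\rho,\mu)$. Since $N_j\ge\sqrt{\rho_i(j)\rho_{i'}(j)}$, Cauchy–Schwarz gives $W_{ii'}\le N^{-1}\sqrt{Kb_2/n}$. The normalized squared bias is therefore at most
$$\frac{\mu^\top(I-W)\mu}{N}=\frac1{2N}\sum_{i,i'}W_{ii'}(\mu_i-\mu_{i'})^2\le k^{-2s}+2\sqrt{Kb_2/n}\le k^{-2s}+b_2+\frac Kn.$$
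Thus $V_2\le k^{-2s}+2k^p/n$. Apply Theorem 4 with $k=\lceil n^{1/(2s+p)}\rceil$. ∎

*Proof of Theorem 3(b).* The class $\mathcal F_J$ has pseudo-dimension $O(J\ln(J+1))$ (Bartlett et al., 2019). With known features, truncated least squares therefore has risk at most $2A_J+O(J\ln(J+1)\ln n/n)$ (Györfi et al., 2002, Theorem 11.5). The bound $\mathcal R_\kappa^{\rm all}\le V_\infty$ gives the first claim.

For the second, take an integer $t>2\kappa$, and let $g=\lceil\log_2n\rceil$ and $N=2^g$. Index the inputs by $a\in\mathbb F_{2^g}$, and let $H_a\in\{0,1\}^{tg}$ be the binary expansion of $(1,a,\dots,a^{t-1})$. By the Vandermonde determinant, any $t$ or fewer of these vectors are linearly independent over $\mathbb F_2$.

Given $\mu\in\{0,\epsilon\}^N$, draw $\omega\in\{0,1\}^{tg}$ uniformly and set
$$Z_a=(H_a,s_a),\qquad s_a=\mu_a/\epsilon+\langle\omega,H_a\rangle\bmod2 .$$
The bits $s_a$ are $t$-wise uniform for every $\mu$. Moreover, $\mu_a/\epsilon$ is the parity of the integer $s_a+\langle\omega,H_a\rangle\in\{0,\dots,w\}$, where $w=tg+1$. Piecewise linear interpolation computes this parity with $w$ ReLU units.

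Append the indicators $e_a$ and zeros as before, and put $\epsilon=w^{-2\alpha}$ and $\delta=(w+N)^{-4\alpha}$. In the environments of Theorem 5, we have $A_J\le\epsilon^2$ always, $\mathbb EA_J\le\delta$ for $J\ge w^2$, and $A_J=0$ for $J\ge(w+N)^2$. So Assumption 3 holds. Since $n\le N$, Lemma 6 gives the lower bound $\epsilon^2/14\asymp(\ln n)^{-4\alpha}$. ∎

## B Proofs of Analyses

### B.1 Proof of Theorem 4

Replace $t$ by $\min(t,N)$, which does not change $V_t$. Since $N$ and $\mathcal Y$ are fixed, Hoeffding's inequality shows that all source vectors $\mu$ are recovered except with probability $De^{-\Omega(m)}=o(1)$. We may therefore analyze the algorithm as if they were given.

For functions on $[d]$, write $\langle f,g\rangle_d=d^{-1}\sum_uf(u)g(u)$. Conditional expectations of such functions refer to the uniform measure. Given a partition $c$, let $\rho^{(j)}$ be the distribution of $\phi$ on cell $j$, and put
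$$\psi_z(u)=\mathbf 1\{\phi(u)=z\}-\rho^{(c(u))}(z).$$
Call $c$ *regular* if, for every test $(S,i,h)$, every $z\in\mathcal Z$ and every function $\Psi$ with $|\Psi|\le1$,
$$\big|\mathbb E_\pi\,h(c(x),\mu)\,\psi_z(x_i)\,\Psi(x_{S\setminus i})\big|\le\delta.\tag{5}$$

**Step 1: a regular partition admits a good rule.** Fix $S$ and $z_S$. The difference
$$\prod_{i\in S}\mathbf 1\{\phi(x_i)=z_i\}-\prod_{i\in S}\rho^{(c(x_i))}(z_i)$$
telescopes into $t$ terms of the form $\psi_{z_i}(x_i)\Psi(x_{S\setminus i})$. Let $h$ be the sign of its conditional expectation given $(c(x),\mu)$. Then (5) gives
$$\mathbb E_\pi\Big|\Pr\big(\phi(x_S)=z_S\mid c(x),\mu\big)-\prod_{i\in S}\rho^{(c(x_i))}(z_i)\Big|\le t\delta .$$

Write $\rho(x)=(\rho^{(c(x_i))})_{i\le N}$, and apply (4) to the conditional law of $\phi(x)$ given $(c(x),\mu)$. This yields
$$\mathbb E_\pi b_t(\rho(x),\mu)\le\mathbb E_\pi b(\phi(x),\mu)+H\tbinom Nt|\mathcal Z|^tt\delta .$$
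Choose $\delta$ so that the last term is at most $\varepsilon$.

The minimax rule in (1) for $\rho(x)$ uses only $c(x)$ and the observations. The law of the observations depends on the domain only through $\mu$. So this rule has error at most $V_t+\mathbb E_\pi b+\varepsilon$.

**Step 2: the collision matrices concentrate.** Condition on the current partition and fix a test. Let
$$T_y(u)=d^t\,\mathbb E_\pi\big[h(c(x),\mu)\,\mathbf 1\{x_i=u,\ x_{S\setminus i}=y\}\big].$$
Assumption 1 gives $|T_y(u)|\le\Lambda$. Within a batch the groups are independent, and the size of group $y$ is Poisson with mean $\lambda_y\le\Lambda d^{1-t/2}\le\Lambda$. Conditioning on this size being two gives
$$\Gamma:=\mathbb E\hat\Gamma=d^{-t}\sum_ye^{-\lambda_y}T_yT_y^\top\succeq0,\qquad\operatorname{tr}\Gamma\le\Lambda^2 .$$

Also $\|X_y\|\le2$ and $X_y^2\preceq2(e_ue_u^\top+e_{u'}e_{u'}^\top)$. It follows that $\mathbb EX_y^2\preceq2\Lambda^2d^{1-t}I$, and so $\sum_y\mathbb EX_y^2\preceq2\Lambda^2I$. By (3),
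$$\Pr(\|\hat\Gamma-\Gamma\|>\theta)\le2d\,e^{-\Omega(\ln^2d)}.$$
The numbers of rounds and tests are bounded independently of $d$. So, with probability $1-o(1)$, we have $\|\hat\Gamma-\Gamma\|\le\theta$ in all of them. We work on this event.

**Step 3: some partition is regular.** Define the energy of $c$ as
$$\sum_z\big\|\mathbb E[\mathbf 1\{\phi=z\}\mid c]\big\|_d^2\in[0,1].$$
Passing to a refinement $c'$ increases it by $\sum_z\|\mathbb E[\psi_z\mid c']\|_d^2$.

Suppose (5) fails for some test and some $\psi=\psi_z$. The expectation in (5) equals $d^{1-t}\sum_y\Psi(y)\langle\psi,T_y\rangle_d$. By Cauchy–Schwarz,
$$\langle\psi,\Gamma\psi\rangle_d=d^{1-t}\sum_ye^{-\lambda_y}\langle\psi,T_y\rangle_d^2\ge e^{-\Lambda}\delta^2=4\theta .$$
Hence $\langle\psi,\hat\Gamma\psi\rangle_d\ge3\theta$.

The eigenvalues of $\hat\Gamma$ that are at most $2\theta$ contribute at most $2\theta$ to this quantity. By Weyl's inequality, at most $\Lambda^2/\theta$ eigenvalues are larger, and each is at most $2\Lambda^2$. So one of the selected eigenvectors satisfies
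$$\langle\psi,v\rangle_d^2\ge\theta^2/(2\Lambda^4)\ge\eta^2.$$

Rounding and truncation each change $v$ by at most $\eta/4$ in mean absolute value. As $|\psi|\le1$, we get $|\langle\psi,\tilde v\rangle_d|\ge\eta/2$. The vector $\tilde v$ is constant on the new cells and has $\|\tilde v\|_d\le1$. The energy therefore rises by at least $\eta^2/4$.

This can happen at most $4/\eta^2$ times, so one of the partitions is regular.

**Step 4: conclusion.** The final partition refines the regular one, so its Bayes error is at most the bound of Step 1. The law of $(c(x),\mu)$ has support of bounded size and is estimated with total variation error $o(1)$. The rule of Section 4.3 is thus within $o(1)$ of that Bayes error. This proves the theorem for $\mathrm{poly}$.

For $\mathrm{sq}$, query the real and imaginary parts of $\mathbb E_\pi[h(c(x),\mu)\chi(x_S)]$ for all $d^t$ characters $\chi$ of $\mathbb Z_d^t$. By Parseval's identity, the answers determine an array $\hat T$ with root mean squared error $O(d^{t/2-\kappa})=o(1)$. Then $\hat\Gamma=d^{-t}\sum_y\hat T_y\hat T_y^\top$ is within $o(1)$ of $d^{-t}\sum_yT_yT_y^\top$ in operator norm. Step 3 applies with the factors $e^{-\lambda_y}$ omitted. Boundedly many further queries estimate the law of $(c(x),\mu)$. ∎

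### B.2 Proof of Theorem 5

**Construction.** Choose $q\ge2$ and maps $\zeta_i:\mathbb Z_q\to\mathcal Z$ that send the uniform law to $\rho_i$. Lift $\nu_\mu$ to $\mathbb Z_q^N$ by drawing each coordinate independently and uniformly from $\zeta_i^{-1}(Z_i)$. The lifted law $Q_\mu$ is $t$-wise uniform, and so is $Q'_\mu=(1-\delta)Q_\mu+\delta\,\mathrm{Unif}$.

Let the vocabulary be $[N]\times[L]\times\mathbb Z_q$, so that $d=NLq$. For a secret $\sigma\in\mathbb Z_q^{N\times L}$, define
$$\phi_\sigma(i,u,s)=\zeta_i(\sigma_{i,u}+s).$$
A domain from $\pi_\sigma$ is generated by drawing $\mu\sim P$, then $w\sim Q'_\mu$, and independently $u\in[L]^N$, and setting
$$x_i=(i,u_i,s_i),\qquad s_i=w_i-\sigma_{i,u_i}.$$
The $u_i$ are independent and uniform in the statistical query argument. They are uniform and distinct in the reduction.

In either case $(\phi_\sigma(x),\mu)$ has the required law, and Assumption 1 holds for large $L$ with $\Lambda=2(Nq)^N$.

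Let $\pi_0$ be the environment in which $s$ is instead uniform and independent of $(u,\mu)$. On a fresh domain from $\pi_0$, the inputs are independent of $\mu$, so every learner has error at least $\mathrm{Bayes}(P)$. If all $\rho_i$ are point masses, $\pi_0$ itself has the required feature law, which proves the last claim of the theorem.

**Statistical queries.** Fix a query $\psi$ and expand it in the characters $\chi=\prod_i\chi_i$ of the variable $s$. The coefficients are bounded by one. The trivial character contributes $\mathbb E_{\pi_0}\psi$. Characters supported on between $1$ and $t$ coordinates contribute nothing, by $t$-wise uniformity. So $\mathbb E_{\pi_\sigma}\psi-\mathbb E_{\pi_0}\psi$ is a sum of at most $q^N$ terms
$$\mathbb E_u\Big[g(u)\prod_{i\in S}\overline{\chi_i(\sigma_{i,u_i})}\Big],\qquad|g|\le1,\quad|S|\ge t+1,$$
with every $\chi_i$, $i\in S$, nontrivial.

Take $\sigma$ uniform, and expand the $2p$-th absolute moment of one term using $2p$ independent copies of $u$. The expectation over $\sigma$ vanishes if, for some $i\in S$, a value of $u_i$ occurs in exactly one copy. The probability that this does not happen is $O(L^{-p|S|})$. By Markov's inequality,
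$$\Pr_\sigma\big(|\mathbb E_{\pi_\sigma}\psi-\mathbb E_{\pi_0}\psi|>d^{-\kappa}\big)=O\big(d^{-p(t+1-2\kappa)}\big)$$
for every fixed $p$.

Fix the learner's random seed and answer every query by its mean under $\pi_0$. The resulting queries do not depend on $\sigma$. Taking $p$ large, all these polynomially many answers are valid for $\pi_\sigma$ with probability $1-o(1)$.

The resulting predictor is also independent of $\sigma$, and the average of $\pi_\sigma$ over $\sigma$ is $\pi_0$. Hence the learner's error, averaged over $\sigma$, is at least $\mathrm{Bayes}(P)-o(1)$.

**Polynomial time.** Suppose a learner has error at most $\mathrm{Bayes}(P)-\varepsilon$ on every $\pi_\sigma$ for all large $L$. Consider Assumption 2 with
$$Q_0=\bigotimes_{\mu\in\operatorname{supp}P}Q_\mu,$$
which is $t$-wise uniform and has one block of $N$ coordinates for each $\mu$.

Convert each constraint into a domain by drawing $\mu\sim P$ and taking $(u_i,s_i)_{i\le N}$ from block $\mu$. Constraints planted at $\sigma'\in\mathbb Z_q^L$ give $\pi_\sigma$ with $\sigma_{i,u}=\sigma'_u$. Null constraints give $\pi_0$. Since we know $\mu$, we can generate observations and compute the loss.

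Train the learner and evaluate it on a fresh domain, repeating independently $O(\varepsilon^{-2})$ times. Comparing the mean loss with $\mathrm{Bayes}(P)-\varepsilon/2$ distinguishes the two cases with probability at least $2/3$. This takes polynomial time and $O(L^\kappa)$ constraints, contradicting Assumption 2. ∎

### B.3 Proofs for Linear Heads

*Proof of Lemma 7.* Identify $w\in\{0,1\}^B$ with the integer $\sum_{j<B}2^jw_j$, and write $\oplus$ for bitwise addition. Orient the edges arbitrarily. Draw independent uniform strings $g_v$ for the vertices and $W_e$ for the edges. For $e=(u,v)$, set
$$W'_e=W_e+\mu_e/\epsilon\bmod2^B,\qquad\xi_e=W_e\oplus g_u,\qquad\zeta_e=W'_e\oplus g_v .$$
The vector $Z_e$ has one block of $B$ coordinates per vertex. Block $u$ is $((-1)^{\xi_{e,j}})_j$, block $v$ is $(-(-1)^{\zeta_{e,j}})_j$, and the other blocks are zero.

Take the head $a_{v,j}=\epsilon2^{j-1}(-1)^{g_{v,j}}$. Then
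$$\langle a,Z_e\rangle=\epsilon\sum_j2^{j-1}\big[(-1)^{W_{e,j}}-(-1)^{W'_{e,j}}\big]=\epsilon(W'_e-W_e).$$
This equals $\mu_e$ unless $W_e=2^B-1$. A union bound gives the stated probability.

It remains to check independence. Any nonempty set of at most $t$ edges is a forest, so some vertex $v$ lies on exactly one of its edges, say $e$. Condition on all the random strings except $g_v$ and $W_e$. This determines the features of the other edges in the set.

Whichever endpoint of $e$ the vertex $v$ is, the map $(g_v,W_e)\mapsto(\xi_e,\zeta_e)$ is a bijection. So $(\xi_e,\zeta_e)$ is uniform and independent of those other features. Induction proves $t$-wise independence, with marginals that do not depend on $\mu$. ∎

*Proof of Lemma 8.* Put $\tau=c_\ell K^{-1/\ell}$, where $c_\ell\le1$ is chosen below. Only finitely many matrices $Z$ are possible. We can therefore fix $\lambda>0$ such that $\lambda\|Z^+\|^2\le1$ for all of them, where $Z^+$ is the pseudoinverse.

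**Step 1: reduce the leverage.** For weights $\omega_i(z)\in(0,1]$ on the supports of the $\rho_i$, let
$$\Sigma=\lambda I+\sum_{i,z}\rho_i(z)\omega_i(z)zz^\top .$$
Choose the weights to minimize $\ln\det\Sigma-\tau\sum_{i,z}\rho_i(z)\ln\omega_i(z)$. A minimizer exists because the objective diverges when any weight tends to zero. The first-order conditions give
$$\omega_i(z)\,z^\top\Sigma^{-1}z\le\tau,\qquad\text{with equality if }\omega_i(z)<1 .$$

Set $U_i=\sqrt{\omega_i(Z_i)}\,\Sigma^{-1/2}Z_i$ and $R=\{i:\omega_i(Z_i)<1\}$. Then
$$\|U_i\|^2\le\tau,\qquad\sum_i\mathbb EU_iU_i^\top=I-\lambda\Sigma^{-1},\qquad\mathbb E|R|\le K/\tau .$$

**Step 2: a lower isometry.** Let $X=\sum_i(U_iU_i^\top-\mathbb EU_iU_i^\top)$. Each term in the expansion of $\operatorname{tr}X^{2\ell}$ involves at most $2\ell$ rows. Its expectation under any $\nu\in\mathcal C_{2\ell}(\rho)$ is thus the same as under full independence.

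The summands of $X$ have norm at most $\tau$, and their total variance has norm at most $\tau$. Use (3) at $s=\pm\tau^{-1/2}$, together with $x^{2\ell}\le(2\ell)!\cosh x$, to get
$$\mathbb E\operatorname{tr}X^{2\ell}\le e\,(2\ell)!\,K\tau^\ell .$$
For small enough $c_\ell$, it follows that $\Pr(\|X\|>1/2)\le1/5$.

Fix $\Delta$, let $\nu$ attain $F_\rho(\Delta)$, and put $a=Z^+\Delta$. Then $\|Za\|\le\|\Delta\|$ and $\lambda\|a\|^2\le\|\Delta\|^2$. When $\|X\|\le1/2$,
$$\tfrac12a^\top\Sigma a\le\lambda\|a\|^2+\sum_i\omega_i(Z_i)\langle Z_i,a\rangle^2\le2\|\Delta\|^2 .\tag{6}$$

**Step 3: construct the projection.** For $\xi\in\mathbb R^N$, define
$$G_Z(\xi)=\sum_{i\in R}\xi_i^2+\Big\|\sum_{i\notin R}\xi_iU_i\Big\|^2,\qquad\xi^\top M\xi=\mathbb E_\nu G_Z(\xi).$$
The positive semidefinite matrix $M$ depends only on the laws of pairs of rows. It is therefore determined by $\rho$ and does not depend on $\Delta$. Its trace is at most $K/\tau+K$.

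Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue above $1/60$. Then
$$\operatorname{rank}\Pi\le120K/\tau=C_\ell K^{1+1/\ell}.$$

Take $\xi=(I-\Pi)\Delta$, so that $\xi^\top M\xi\le\|\xi\|^2/60$. By Markov's inequality, with probability at least $1-\frac15-\frac13-\frac13>0$ we have simultaneously
$$\|X\|\le\tfrac12,\qquad G_Z(\xi)\le\|\xi\|^2/20,\qquad\|\Delta-Za\|^2\le3F_\rho(\Delta).$$
For any such $Z$, (6) and Cauchy–Schwarz give
$$\begin{aligned}
\|\xi\|^2=\langle\xi,\Delta\rangle&=\langle\xi,\Delta-Za\rangle+\sum_{i\in R}\xi_i(Za)_i+\Big\langle\Sigma^{1/2}a,\sum_{i\notin R}\xi_iU_i\Big\rangle\\
&\le\|\xi\|\sqrt{3F_\rho(\Delta)}+\|\Delta\|\sqrt{5G_Z(\xi)}\\
&\le\|\xi\|\Big(\sqrt{3F_\rho(\Delta)}+\tfrac12\|\Delta\|\Big).
\end{aligned}$$
Since $\|\Delta\|\le\|\Pi\Delta\|+\|\xi\|$, we obtain $\|\Delta\|\le2\|\Pi\Delta\|+2\sqrt{3F_\rho(\Delta)}$. Squaring proves the lemma. ∎
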